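# Q-Learning Algorithms with Data-Dependent Computation Times and Their Worst-Case Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** In a parallel implementation of Q-learning, the time taken by an update may depend on the data. This paper determines how much accuracy can be lost in this way. We consider finite models with costs in $[0,1]$, discount factor $\beta$, at most $A$ actions per state, independently simulated transitions, and computation times in $\{1,\dots,K\}$. For a constant stepsize $\varepsilon$ and one-step variance at most $\sigma^2$, the worst-case long-run error is $(1+o(1))\sigma\sqrt{\varepsilon\log(AK)}/(1-\beta)$, as first $\varepsilon\to0$ and then $AK\to\infty$. Here $1/2\le\beta<1$ and $0<\sigma^2\le1/(24(1-\beta))$ are fixed. Thus timing can do as much harm as a $K$-fold increase in the number of actions. We also obtain a finite-time bound free of the number of states, and a stepsize rule whose long-run error bound does not involve $K$.

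**Keywords** Q-learning · Asynchronous algorithms · Random computation times · Bias · Rate of convergence

## 1 Introduction

Motivated by load balancing in parallel computing, Yin, Xu, and Wang [1] studied a Q-learning algorithm in which each (state, action) pair has its own processor. A processor reads the current table, computes for a random time, and posts its result. The computation times are bounded but may depend on the data. In the limit theorems of [1], they enter only through their means, and the limit diffusion is centered at the optimal Q-values. This paper asks how large the error can be if all that is known about the computation times is that they lie between $1$ and $K$.

We answer the question for finite discounted models with costs in $[0,1]$ and simulated transitions, using the constant-stepsize algorithm suggested in Sect. 5 of [1]. Write $H=1/(1-\beta)$, and suppose that there are at most $A$ actions per state. For fixed $\beta\ge1/2$ and variance bound $0<\sigma^2\le H/24$, the worst-case error is asymptotic to
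$$
\sigma H\sqrt{\varepsilon\log(AK)},\qquad\text{as }\varepsilon\to0\text{ and then }AK\to\infty .
$$
Without the variance bound, its order for small $\varepsilon$ is $H^{3/2}\sqrt{\varepsilon\log(AK)}$ whenever $\beta\ge1/2$ and $AK\ge2$. The case $A=1$, which is temporal-difference (TD) learning, deserves attention. Its synchronous error is $O(H\sqrt\varepsilon)$, yet computation times taking only the values $1$ and $2$ can raise the error to order $H^{3/2}\sqrt\varepsilon$. The order $H\sqrt\varepsilon$ is restored by making each stepsize proportional to the processor's preceding computation time.

Q-learning goes back to [2], its asynchronous theory to [3], and the computation time model to [4]. In terms of the stepsize and up to logarithms, Li et al. [5] obtained the synchronous orders $H\sqrt\varepsilon$ for TD learning and $H^{3/2}\sqrt\varepsilon$ for Q-learning. Peng [6] showed that the former persists along a single Markov trajectory. Our lower bound shows that it does not persist under data-dependent computation times.

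The closest upper bounds for Q-learning are in [7]; see also [8]. They have order $H^{3/2}\sqrt{\varepsilon\log(\cdot)}$, where the logarithm contains the table size, the running time, and the confidence level. We identify the logarithm that must accompany $H^{3/2}$ in the parallel model, and we find the leading constant at a given noise level. For general stochastic approximation with delays, see [9]. Tied optimal actions are known to produce a bias of order $\sqrt\varepsilon$ [10], whereas Markov sampling with a unique optimal policy produces a bias of order $\varepsilon$ [11]. The $\sqrt\varepsilon$ bias found here occurs even with one action.

The mechanism behind the lower bound is length bias. It is familiar in simulation [12, 13], and a related effect of adaptive sampling is described in [14]. Stepsizes scaled by fixed worker computation times were used for asynchronous gradient descent in [15]. Our main task is to prove that no timing rule, however it coordinates the processors, does asymptotically more harm than a simple local one.

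Section 2 formulates the algorithm. Section 3 derives the finite-time bound, and Sect. 4 determines the worst-case error. Section 5 discusses the scope of the results.

## 2 Q-Learning Algorithms

Consider a controlled Markov chain with finitely many states. At state $i$, the action set $U(i)$ has at most $A$ elements. Simulating a pair $x=(i,d)$ produces a cost $c\in[0,1]$ and a next state $j$, which may be dependent. Denote the transition probabilities by $p_{xj}$. For $0<\beta<1$, set $H=1/(1-\beta)$ and
$$
T_x(Q)=E_x\Big[c+\beta\min_{d\in U(j)}Q(j,d)\Big].
$$
Let $Q^*$ be the fixed point of $T$, and let $J^*(i)=\min_dQ^*(i,d)$. The variable $Y=c+\beta J^*(j)$ lies in $[0,H]$ and has mean $Q^*(x)$. Its variance $\sigma_x^2$ is called the one-step variance.

The processor for $x$ starts computations at integer times $0=\tau_0^x<\tau_1^x<\cdots$. Put
$$
y_k^x=\tau_{k+1}^x-\tau_k^x,\qquad N^x(t)=\max\{k:\tau_k^x\le t\},\qquad J_t(i)=\min_dQ_t(i,d).
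$$
We omit the superscript $x$ when the pair is clear. At time $\tau_k$, the processor reads the table, selects a stepsize $\alpha_k$, and draws a sample $(c_k,j_k)$. Its entry stays constant for real $t\in[\tau_k,\tau_{k+1})$, and
$$
Q_{\tau_{k+1}}(x)=(1-\alpha_k)Q_{\tau_k}(x)+\alpha_k\big[c_k+\beta J_{\tau_k}(j_k)\big]. \tag{1}
$$
When $1\le y_k\le K$, we consider two rules:
$$
\alpha_k=\varepsilon, \tag{2}
$$
$$
\alpha_0=\varepsilon/K,\qquad\alpha_k=\varepsilon y_{k-1}/K\quad(k\ge1). \tag{3}
$$

**Remark 2.1** If the entries of $Q_0$ lie in $[0,H]$ and $0\le\alpha_k\le1$, all later entries lie in $[0,H]$. The truncations of [1] are then never executed, provided the first truncation region contains this cube. Our results apply to the truncated algorithm in that case.

## 3 Finite-Time Analysis

This section bounds the error for arbitrary data-dependent timing. We use the following conditions.

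**(A1)** There is a filtration $\{\mathcal F_t\}$ such that $Q_0$ is $\mathcal F_0$-measurable with entries in $[0,H]$, each $\tau_k^x$ is a stopping time, and $\alpha_k^x$ is $\mathcal F_{\tau_k^x}$-measurable. The samples drawn at time $t$ are $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, they are independent and have the prescribed laws.

**(A2)** There are constants $0<\varepsilon\le1$, $a>0$, and $\kappa\ge1$ such that, for every pair, $0\le\alpha_0\le\varepsilon$ and
$$
ay_{k-1}\le\alpha_k\le\min\{\varepsilon,\kappa ay_{k-1}\},\qquad k\ge1 .
$$

**Remark 3.1** Under (A1), a computation time may depend on the histories of all processors and on the sample being processed. No ergodicity is required, and optimal actions may be tied. Condition (A2) implies $y_k\le\varepsilon/a$. Both (2) and (3) satisfy it with $a=\varepsilon/K$. For (2) we take $\kappa=K$, and for (3) we take $\kappa=1$.

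**Theorem 3.1** *Under (A1) and (A2), for every pair $x$, every $n\ge0$, and every $s\ge1$, with probability at least $1-2e^{-s}$,*
$$
|Q_n(x)-Q^*(x)|\le2H\sqrt{\varepsilon\big(H\log(A\kappa)+s\big)}+7\varepsilon H^2+2He^{-an/(4H)} .
$$

The proof rests on two lemmas. The first disposes of the initial condition.

**Lemma 3.1** *Assume (A2). Let $Q_t$ and $Q_t'$ satisfy (1) with the same times, stepsizes, and samples, and with initial entries in $[0,H]$. Then $\|Q_t-Q_t'\|_\infty\le2He^{-at/(4H)}$.*

*Proof* Put $\rho=a/(4H)$ and $\tau_{-1}=0$. We show by induction on time that $|Q_{\tau_k}(x)-Q'_{\tau_k}(x)|\le He^{-\rho\tau_{k-1}}$. This is clear for $k=0$. If it holds for all values posted by time $t$, the bound $y_k\le\varepsilon/a$ gives
$$
\|Q_t-Q_t'\|_\infty\le He^{1/(2H)}e^{-\rho t}. \tag{4}
$$
Hence the difference posted at $\tau_{k+1}$ is at most
$$
He^{-\rho\tau_k}\big[(1-\alpha_k)e^{\alpha_k/(4H)}+\alpha_k\beta e^{1/(2H)}\big].
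$$
The first term in brackets is at most $1-\alpha_k+\alpha_k/(2H)$, and the second is at most $\alpha_k(1-1/(2H))$. This completes the induction, and (4) gives the assertion. □

For the second lemma, fix a sign $\varsigma=\pm1$ and $0<u\le1/2$. Define
$$
\varphi(v)=v+\frac{\varsigma u\,v(H-v)}H,\qquad\omega=\frac{8u}9,\qquad\lambda=\frac\omega{\varepsilon H},\qquad\chi=\log(A\kappa)+7\omega,
$$
$$
Z_t(x)=\exp\big\{\lambda\varsigma[Q_t(x)-\varphi(Q^*(x))]-H\chi\big\},\qquad
R_t(x)=1-\beta+\frac\beta A\sum_{j,d}p_{xj}Z_t(j,d).
$$
The quadratic part of $\varphi$ absorbs the variance of the noise. A quadratic function of $Q^*$ serves a similar purpose in [7].

**Lemma 3.2** *Under (A1) and (A2),*
$$
E[Z_{\tau_{k+1}}(x)\mid\mathcal F_{\tau_k}]\le(1-\alpha_k)Z_{\tau_k}(x)+\kappa^{-1}e^{-6\omega}\alpha_kR_{\tau_k}(x).
$$

*Proof* The function $\varphi$ maps $[0,H]$ onto itself, with $1/2\le\varphi'\le3/2$ and $\varsigma\varphi''=-2u/H$. Thus $\exp(\lambda\alpha_k\varsigma\varphi)$ is concave on $[0,H]$, because $\lambda\alpha_k\le8u/(9H)$. Let $Y=c_k+\beta J^*(j_k)$ and $\xi=\varsigma[\varphi(Y)-\varphi(Q^*(x))]$. Jensen's inequality and $|\xi|\le H$ give
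$$
E[e^{\lambda\alpha_k\xi}\mid\mathcal F_{\tau_k}]\le1,\qquad e^{\lambda\alpha_k\xi}\le e^\omega. \tag{5}
$$
Since $Y=(1-\beta)(Hc_k)+\beta J^*(j_k)$ and $v(H-v)$ is concave and nonnegative on $[0,H]$,
$$
\varsigma[c_k+\beta\varphi(J^*(j_k))]\le\varsigma\varphi(Y).
$$
Since $\varphi$ is increasing,
$$
\varsigma[J_t(j)-\varphi(J^*(j))]\le\max_d\varsigma[Q_t(j,d)-\varphi(Q^*(j,d))].
$$
Substituting into (1) and using $(1-\beta)H=1$, we obtain
$$
\log Z_{\tau_{k+1}}(x)\le(1-\alpha_k)\log Z_{\tau_k}(x)+\alpha_k\Big[\beta\max_d\log Z_{\tau_k}(j_k,d)-\chi\Big]+\lambda\alpha_k\xi .
$$
By convexity of the exponential,
$$
Z_{\tau_{k+1}}(x)\le e^{\lambda\alpha_k\xi}\Big[(1-\alpha_k)Z_{\tau_k}(x)+\alpha_ke^{-\chi}\Big(1-\beta+\beta\sum_dZ_{\tau_k}(j_k,d)\Big)\Big].
$$
Apply the two inequalities in (5) to the two terms, respectively. □

*Proof of Theorem 3.1* By Lemma 3.1, it suffices to take $Q_0=Q^*$ and prove the bound without its last term. Set $u^2=\varepsilon(H\log(A\kappa)+s)$. If $u>1/2$, the bound exceeds $H$ and is trivial. Otherwise, $\varepsilon\le u^2\le\omega$.

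Consider a time interval of length at most $\varepsilon/(\kappa a)$. The updates that any one processor completes in it have total stepsize at most $3\varepsilon$. Indeed, the first two contribute at most $2\varepsilon$, and by (A2) the others contribute at most $\kappa a$ times the length. Hence $R_t(x)$ changes by a factor of at most $e^{3\omega}$ on such an interval. For $k\ge1$, apply this to
$$
[\tau_k-\alpha_k/(\kappa a),\tau_k]\subset[\tau_{k-1},\tau_k].
$$
Since $ay_{k-1}\le\varepsilon\le\omega$, we get
$$
e^{a\tau_k}\alpha_kR_{\tau_k}(x)\le\kappa ae^{4\omega}\int_{\tau_{k-1}}^{\tau_k}e^{ar}R_r(x)\,dr .
$$
Put $V_k=e^{a\tau_{k-1}}Z_{\tau_k}(x)$. Lemma 3.2 and $1-\alpha_k\le e^{-ay_{k-1}}$ yield
$$
E[V_{k+1}\mid\mathcal F_{\tau_k}]\le V_k+ae^{-2\omega}\int_{\tau_{k-1}}^{\tau_k}e^{ar}R_r(x)\,dr .
$$
Multiply by $1_{\{\tau_k\le t\}}$, sum over $k\ge1$, and take expectations. One update changes $\log Z$ by at most $\omega$, and $Z_0(x)\le e^{-H\chi}$. Thus $V_1\le e^{-2\omega}$ and $V_{N(t)+1}\ge e^{at-2\omega}Z_t(x)$. It follows that
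$$
EZ_t(x)\le e^{-at}+a\int_0^te^{-a(t-r)}ER_r(x)\,dr .
$$
The finite number $\bar Z=\sup_{t,x}EZ_t(x)$ therefore satisfies $\bar Z\le\max\{1,1-\beta+\beta\bar Z\}$, so $\bar Z\le1$. By Markov's inequality, with probability at least $1-e^{-s}$,
$$
\varsigma[Q_n(x)-Q^*(x)]\le\frac{uH}4+\frac{H\chi+s}\lambda=\frac{11}8uH+7\varepsilon H^2 .
$$
Taking both signs completes the proof. □

## 4 Worst-Case Rate of Convergence

In this section the stepsize is given by (2), unless stated otherwise, and $\ell=\log(AK)$. Define
$$
\mathcal E(\varepsilon,\sigma)=\limsup_{n\to\infty}\ \sup E|J_n(i)-J^*(i)| .
$$
The supremum is over all models of Sect. 2 with $\max_x\sigma_x\le\sigma$, all states $i$, and all runs satisfying (A1) with $1\le y_k^x\le K$. The parameters $\beta$, $A$, and $K$ are fixed, but the number of states is not. The value $\sigma=\infty$ means that the variance is unrestricted.

**Theorem 4.1** *Suppose that $1/2\le\beta<1$, $0<\sigma^2\le H/24$, and $AK\ge3$. There is a constant $C$, depending only on $\beta$, such that*
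$$
\limsup_{\varepsilon\to0}\left|\frac{\mathcal E(\varepsilon,\sigma)}{\sqrt\varepsilon}-\sigma H\sqrt{\log(AK)}\right|\le C\,\frac{\log\log(AK)}{\sqrt{\log(AK)}} .
$$

**Theorem 4.2** *There are absolute constants $C_1,C_2>0$ with the following properties.*

(a) *If $1/2\le\beta<1$ and $AK\ge2$, every limit point of $\mathcal E(\varepsilon,\infty)/\sqrt\varepsilon$ as $\varepsilon\to0$ lies between $C_1H^{3/2}\sqrt\ell$ and $C_2H^{3/2}\sqrt\ell$.*

(b) *If (3) is used in place of (2), then for all $\beta\in(0,1)$, $A$, and $K$,*
$$
\limsup_{\varepsilon\to0}\mathcal E(\varepsilon,\infty)/\sqrt\varepsilon\le C_2H\sqrt{1+H\log A}.
$$

We prove the theorems through four lemmas, beginning with the upper bound. Through Lemma 4.2, assume that $0<\sigma\le H$, that $\ell$ exceeds a large absolute constant, and that $\varepsilon$ is small in terms of $\beta,\sigma,A,K$. The letter $C$ denotes constants depending only on $\beta$. All estimates are uniform over the models and runs under consideration.

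Put
$$
m=n-\lceil\ell^2K/\varepsilon\rceil,\qquad\Theta=2\ell^2K,\qquad g=\sqrt{\ell+4\log\ell},\qquad\sigma_\varepsilon=\sigma+\varepsilon^{1/4}.
$$
For sufficiently large $n$, Theorem 3.1 gives a constant $C_0=C_0(\beta)$ such that
$$
P\big(|Q_t(x)-Q^*(x)|^2>C_0\varepsilon(\ell+s)\big)\le2e^{-s},\qquad t\ge m,\ s\ge1. \tag{6}
$$
Call $x$ *regular at time $t$* if $\sum_jp_{xj}|J_t(j)-J^*(j)|^2\le\sqrt\varepsilon$. Call it *regular* if this holds throughout $[m,n]$. By (6) and Jensen's inequality, the $q$th moment of the sum is $O(\varepsilon^q)$ for each $q\ge1$. Markov's inequality and a union bound over time then give
$$
P(x\text{ is not regular})=O(\varepsilon^q)\quad\text{for every }q. \tag{7}
$$

Fix a sign $\varsigma$ and a pair $x$. Let $k_0=k_0(x)$ be the first index with $\tau_{k_0}\ge m$. For $m\le\tau_k<n$, define
$$
\eta_k=\varsigma\sigma_\varepsilon^{-1}\big[c_k+\beta J_{\tau_k}(j_k)-T_x(Q_{\tau_k})\big]1_{\{x\text{ is regular at }\tau_k\}} .
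$$
Given $\mathcal F_{\tau_k}$, this variable has mean zero and variance at most $1$. Also, $|\eta_k|\le H/\sigma$. Starting from $w_k=0$ for $k\le k_0$, define a reflected noise process by
$$
w'_{k+1}=(1-\varepsilon)w_k+\sqrt\varepsilon\,\eta_k,\qquad w_{k+1}=\min\{g,(w'_{k+1})^+\},\qquad r_k=(w'_{k+1}-g)^+ .
$$
Finally, set
$$
X_x=\max_kw_k-g+\sum_kr_k .
$$
This quantity is negative if the process never reaches $g$. Otherwise it is the total overshoot.

**Lemma 4.1** *There is a deterministic $\mu\ge g/4$ such that, for either sign and every deterministic set $S$ of pairs,*
$$
E\exp\Big(\mu\sum_{x\in S}X_x\Big)\le A^{-|S|}.
$$

*Proof* We use a mixture of exponentials, in the manner of [16]:
$$
h(w)=\int_{1/g}^\infty\cosh(vw)e^{-v^2/4}\,\frac{dv}v,\qquad\psi=\Theta+h .
$$
Both functions are even and log-convex. On $\cosh(vw)e^{-v^2/4}$, the operator $\frac12\partial_w^2-w\partial_w$ acts as $-v\partial_v$. Therefore,
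$$
\tfrac12h''(w)-wh'(w)=\cosh(w/g)e^{-1/(4g^2)}\le\cosh1<2,\qquad0\le w\le g .
$$
Since $h''\ge0$, Taylor's formula with remainder $O(\varepsilon^{3/2})$ gives
$$
E[\psi(w'_{k+1})\mid\mathcal F_{\tau_k}]\le\psi(w_k)+2\varepsilon\le(1+2\varepsilon/\Theta)\psi(w_k).
$$
Let $\mu_0=\psi'(g)/\psi(g)$. Log-convexity yields
$$
\psi(w)\ge\psi(g)e^{\mu_0(w-g)}\quad\text{for all }w. \tag{8}
$$
As $\psi$ is smallest at zero, it follows that $\psi(w_{k+1})e^{\mu_0r_k}\le\psi(w'_{k+1})$. Thus
$$
M_k=\frac{\psi(w_k)}{\psi(0)}\exp\Big(\mu_0\sum_{k_0\le k'<k}r_{k'}\Big)(1+2\varepsilon/\Theta)^{-(k-k_0)}
$$
is a nonnegative supermartingale starting at $1$. Denote its maximum by $M_x^*$. There are at most $\Theta/\varepsilon$ steps, so
$$
e^{\mu_0X_x}\le e^2\frac{\psi(0)}{\psi(g)}M_x^*. \tag{9}
$$
To see this, evaluate $M_k$ just after the last positive overshoot. If there is none, use (8) at the maximum of $w_k$.

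Now place these supermartingales on the common clock, making the step from $M_k$ to $M_{k+1}$ at time $\tau_k+1$. Stop the one belonging to $x$ when it first reaches a level $u_x\ge1$. Simultaneous steps are conditionally independent by (A1), so the product of the stopped processes is a supermartingale. Hence
$$
P(M_x^*\ge u_x\text{ for all }x\in S)\le\prod_{x\in S}u_x^{-1}.
$$
With $\theta=1-g^{-2}$, integration of this bound gives
$$
E\prod_{x\in S}(M_x^*)^\theta\le(1-\theta)^{-|S|}=g^{2|S|}. \tag{10}
$$

It remains to estimate the constants. We have $h(0)\le1+\log g\le\Theta$. Integration over $[2g,2g+1]$ shows that $h(g)\ge e^{g^2}/(8g)\ge\Theta$. Consequently,
$$
e^2\frac{\psi(0)}{\psi(g)}\le D:=16e^2\Theta ge^{-g^2}=\frac{32e^2g}{A\ell^2}.
$$
Since $D\ge e^{-g^2}$, we have $g^2D^\theta\le eg^2D\le1/A$ for large $\ell$. Moreover, for large $\ell$,
$$
\mu_0\ge\frac{h'(g)}{2h(g)}\ge\frac1{2g}\log\frac{h(g)}{h(0)}\ge\frac g3 .
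$$
The assertion follows from (9) and (10) with $\mu=\theta\mu_0$. □

The next lemma traces the error backward through the computation. A backward particle is also used in [6, 7], and the sum over paths is the first-moment method of branching random walks [17]. The additional difficulty here is that a path may return to the same noise process many times. We handle this by charging $X_x$ only once for each distinct pair visited.

**Lemma 4.2** $\displaystyle\limsup_{\varepsilon\to0}\mathcal E(\varepsilon,\sigma)/\sqrt\varepsilon\le\sigma Hg+C/\sqrt\ell$.

*Proof* Write $\Delta_t(x)=\varsigma[Q_t(x)-Q^*(x)]/(\sigma_\varepsilon\sqrt\varepsilon)$. For regular $x$ and $m\le\tau_k<n$, (1) and $w_{k+1}\ge w'_{k+1}-r_k$ imply
$$
\Delta_{\tau_{k+1}}(x)-w_{k+1}\le r_k+(1-\varepsilon)[\Delta_{\tau_k}(x)-w_k]+\varepsilon\beta\sum_jp_{xj}\max_d\Delta_{\tau_k}(j,d). \tag{11}
$$

Given the whole run, choose $\varsigma$ and $x_1=(i,d)$ to maximize $\Delta_n(i,d)$, breaking ties here and below by a fixed rule. A particle enters $x_1$ at index $N^{x_1}(n)$ and then moves as follows.

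- On entering a pair $x$ at index $k$, it collects $w_k$ if $x$ is regular. Otherwise, it collects $\Delta_{\tau_k}(x)$ and stops.
- At a regular pair with $k>k_0(x)$, it collects $r_{k-1}$ and takes a step. With probability $1-\varepsilon$, it stays at $x$ and lowers the index to $k-1$. With probability $\varepsilon(1-\beta)$, it is killed. With probability $\varepsilon\beta p_{xj}$, it enters the pair $x'=(j,d)$ that maximizes $\Delta_{\tau_{k-1}^x}(j,d)$, at index $N^{x'}(\tau_{k-1}^x)$.
- At a regular pair with $k\le k_0(x)$, it collects $\Delta_{\tau_k}(x)$ and stops. Call this event $B$.

The time $\tau_k^x$ of the particle's position decreases strictly at each step. By (11) and induction on this time, the conditional mean of the total collected is at least $\Delta_n(x_1)$. In turn,
$$
\Delta_n(x_1)\ge\frac{|J_n(i)-J^*(i)|}{\sigma_\varepsilon\sqrt\varepsilon}.
$$

Let $\Gamma=(x_1,\dots,x_\nu)$ be the sequence of pairs entered, and let $S(\Gamma)$ be the set of its distinct members. Each overshoot is collected at most once, and $0\le w_k\le g$. Thus the collected values of $w$ and $r$ total at most
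$$
g\nu+\sum_{x\in S(\Gamma)}X_x. \tag{12}
$$
Also, $P(\nu>l)\le\beta^l$, so $E\nu\le H$.

For a deterministic sequence $\gamma=(x_1,\dots,x_l)$ starting at state $i$, let $p(\gamma)$ be the product of its $l-1$ transition probabilities. Given the run, the probability that $\Gamma=\gamma$ is at most $p(\gamma)$. For random variables $F(\varsigma,\gamma)$ determined by the run, Jensen's inequality therefore gives
$$
EF(\varsigma,\Gamma)\le\log\sum_{\varsigma'=\pm1}\sum_\gamma p(\gamma)Ee^{F(\varsigma',\gamma)}. \tag{13}
$$
At position $l$ of a sequence, at most $l-1$ actions repeat an earlier pair, and at most $A$ give a new one. Hence
$$
\sum_{|\gamma|=l}p(\gamma)A^{-|S(\gamma)|}\le l!,\qquad\sum_{|\gamma|=l}p(\gamma)\le A^l. \tag{14}
$$
Take $F=\mu\sum_{x\in S(\gamma)}X_x-\log(2^ll!)$ in (13). Lemma 4.1 and (14) give
$$
E\sum_{x\in S(\Gamma)}X_x\le\frac{\log2+E\log(2^\nu\nu!)}\mu\le\frac C{\sqrt\ell}. \tag{15}
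$$

Next consider the amount collected on $B$. The initial entry moves time back by at most $K$, and each step moves it back by at most $2K$. The expected number of steps is at most $H/\varepsilon$. On $B$, the final time is less than $m+K$. Markov's inequality gives $P(B)\le6H/\ell^2$.

On $B$, the final Q-value is within $\varepsilon H$ of $Q_m(x_\nu)$. Put $G(x)=|Q_m(x)-Q^*(x)|$. By (6), $E\exp(G(x)^2/(2C_0\varepsilon))\le3e^{\ell/2}$. Applying (13) and (14) with
$$
F=G(x_l)^2/(2C_0\varepsilon)-l\log(2A)
$$
shows that $EG(x_\nu)^2\le C\varepsilon\ell$. By the Cauchy–Schwarz inequality,
$$
E[1_BG(x_\nu)]\le C\sqrt{\varepsilon/\ell}. \tag{16}
$$

Finally, the probability of entering a pair that is not regular is at most
$$
\sum_{l\ge1}\min\Big\{\beta^{l-1},\,2A^l\max_xP(x\text{ is not regular})\Big\}.
$$
Splitting at $l=\lceil H\log(1/\varepsilon)\rceil$ and using (7) shows that this is $O(\varepsilon)$. The unscaled error at such a pair is at most $H$. Combining this with (12), (15), and (16), we obtain
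$$
E|J_n(i)-J^*(i)|\le\sigma_\varepsilon\sqrt\varepsilon\,\big(gH+C/\sqrt\ell\big)+C\sqrt{\varepsilon/\ell}+O(\varepsilon).
$$
The lemma follows. □

We turn to the lower bound. Fix $z\ge0$, and let $y(w)=K$ for $w>z$ and $y(w)=1$ otherwise. Let $\Lambda(z)$ be the expected maximum of $A$ independent variables with density proportional to $y(w)e^{-w^2/2}$. The stationarity assertion below is a discrete-time form of the length-bias principle in [13].

**Lemma 4.3** (a) *For each $\varepsilon$, let $\{\zeta_k\}$ be i.i.d., centered, and bounded by $H$, with variance tending to $\sigma^2>0$ as $\varepsilon\to0$. Let $\pi_\varepsilon$ be the invariant law of*
$$
W_{k+1}=(1-\varepsilon)W_k+\sqrt{2\varepsilon}\,\zeta_k/\sigma. \tag{17}
$$
*Independently of $\{\zeta_k\}$, draw $W_0$ from $\widehat\pi_\varepsilon(dw)\propto y(w)\pi_\varepsilon(dw)$ and then $y_0$ uniformly from $\{1,\dots,y(W_0)\}$. Set $y_k=y(W_k)$ for $k\ge1$. Then $W_{N(t)}$ has law $\widehat\pi_\varepsilon$ for every $t$. The expected maximum $\Lambda_\varepsilon$ of $A$ independent copies tends to $\Lambda(z)$.*

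(b) *For large $\ell$, $\sup_z\Lambda(z)\ge\sqrt{2\ell}-O(\log\ell/\sqrt\ell)$. For all $AK\ge2$, $\sup_z\Lambda(z)\ge c_0\sqrt\ell$. The implied constant and $c_0>0$ are absolute.*

*Proof* (a) Record the current value $w$ and the remaining computation time $r\in\{1,\dots,y(w)\}$. This chain moves from $(w,r)$ to $(w,r-1)$ if $r>1$. From $(w,1)$ it moves to $(w',y(w'))$, with $w'$ given by (17). The measure $\pi_\varepsilon(dw)$ times counting measure in $r$ is invariant, and its normalization is the prescribed initial law.

By Lindeberg's theorem, $\pi_\varepsilon$ tends to the standard normal law. The second moments are bounded, and $y$ is bounded and continuous except at $z$. Hence $\Lambda_\varepsilon\to\Lambda(z)$.

(b) Let $\bar\Phi$ be the standard normal tail. The maximum is at most $z$ with probability at most
$$
(1+K\bar\Phi(z))^{-A}\le(1+AK\bar\Phi(z))^{-1}.
$$
Given this event, its mean is at least that of a standard normal variable conditioned to be at most $z$, which exceeds $-1$. Thus
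$$
\Lambda(z)\ge z-\frac{z+1}{1+AK\bar\Phi(z)} .
$$
For large $\ell$, choose $z^2=2\ell-4\log\ell$. Then $AK\bar\Phi(z)$ has order $\ell^{3/2}$, which proves the first assertion. For the finitely many remaining $(A,K)$ with $AK\ge2$, note that $\Lambda(0)>0$. □

**Lemma 4.4** *Let $1/2\le\beta<1$, $0<\sigma^2\le H/24$, $z\ge0$, and let $L\ge1$ be an integer.*

(a) *There is a model with $2L+2$ states and $\max_x\sigma_x=\sigma$, together with a state $i$ and, for each $\varepsilon$, a run satisfying (A1) with computation times in $\{1,\dots,K\}$, such that*
$$
\liminf_{\varepsilon\to0}\ \liminf_{n\to\infty}\frac{J^*(i)-EJ_n(i)}{\sqrt\varepsilon}\ge\frac{\sigma H(1-\beta^L)\Lambda(z)}{\sqrt2}. \tag{18}
$$

(b) *If the model may depend on $\varepsilon$ and $n$, then (18) can also be attained with every computation time after the first being a threshold function of the processor's own current Q-value.*

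*Proof* (a) Consider first a chain on $b\in\{0,1\}$ that incurs cost $b$ and switches state with probability $p$. Its values $v_b$ satisfy $v_1-v_0=(1-\beta+2\beta p)^{-1}$. At either state, the one-step variance is
$$
\frac{\beta^2p(1-p)}{(1-\beta+2\beta p)^2}.
$$
This vanishes at $p=0$ and is at least $H/24$ at $p=1/(2H)$. Choose $p$ so that it equals $\sigma^2$.

The model has states $(l,b)$ with $1\le l\le L+1$. For $l\le L$, there are $A$ identical actions. Each costs $b$ and leads to $(l+1,b')$, where $b'\ne b$ with probability $p$. State $(L+1,b)$ is absorbing with cost $(1-\beta)v_b$. All optimal Q-values at $(l,b)$ equal $v_b$.

Start with $Q_0=Q^*$, so the entries in the last layer remain exact. Every other processor independently uses the times of Lemma 4.3, driven by its own noise $\zeta_k=Q^*(x)-c_k-\beta J^*(j_k)$. Put $f_t=J^*-J_t$. With $N=N^x(t)$, (1) and (17) give
$$
Q^*(x)-Q_t(x)=\sigma\sqrt{\varepsilon/2}\,\big[W_N-(1-\varepsilon)^NW_0\big]+\beta\sum_{k<N}\varepsilon(1-\varepsilon)^{N-1-k}f_{\tau_k}(j_k). \tag{19}
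$$

The value $f_t(l,b)$ is the maximum of (19) over the actions. Bound it below by choosing the action with the largest $W_N$. This choice, and the times and samples in layer $l$, are independent of all processes in later layers. We may therefore replace $f_t(j)$ in the sum by its mean when taking expectations.

Moreover, $N\ge t/K-1$ and $\tau_k\ge t-K(N-k+1)$. Thus the weights in (19) have total tending to $1$ and concentrate on times tending to infinity. Writing $m_l=\liminf_t\min_bEf_t(l,b)$, we obtain
$$
m_l\ge\sigma\sqrt{\varepsilon/2}\,\big(\Lambda(z)+o(1)\big)+\beta m_{l+1},\qquad m_{L+1}=0, \tag{20}
$$
where $o(1)\to0$ as $\varepsilon\to0$. Iteration gives (18) at a state in the first layer.

(b) Replace the layers by the levels of a rooted tree in which each nonterminal node has $D$ children. States are (node, $b$) pairs. A transition chooses a uniform child and changes $b$ as before. The optimal values and one-step variances are unchanged.

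Define laws $F_{l,b}$ backward, starting with the point mass at zero in level $L+1$. At $(l,b)$, take i.i.d. inputs $I_k=\zeta_k+\beta f_k$, where $f_k$ has law $F_{l+1,b'}$ given the sampled $b'$. For the recursion $e_{k+1}=(1-\varepsilon)e_k+\varepsilon I_k$, the variables
$$
W_k=\sqrt{2/\varepsilon}\,(e_k-EI_0)/\sigma
$$
satisfy (17) with noise $I_k-EI_0$. Initialize and time this recursion as in Lemma 4.3. Let $F_{l,b}$ be the law of the maximum of $A$ independent copies of $e_{N(t)}$, which does not depend on $t$. By backward induction, its second moment is $O(\varepsilon)$ and the input variances tend to $\sigma^2$. The smaller of the means of $F_{l,0}$ and $F_{l,1}$ therefore satisfies (20).

In the tree, initialize the errors $Q^*(x)-Q_0(x)$ and the first computation times independently across processors, with these laws. The initial Q-values lie in $[0,H]$, because the stationary recursion averages targets in $[0,H]$. Thereafter, use $y_k=K$ if
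$$
Q^*(x)-Q_{\tau_k}(x)>EI_0+z\sigma\sqrt{\varepsilon/2},
$$
and $y_k=1$ otherwise.

Fix $n$ and $\varepsilon$. Before time $n$, the processors at one state draw at most $An$ children. These are distinct with probability at least $1-(An)^2/D$. Distinct subtrees are independent, so each first read of a subtree has its marginal law at the time of reading, given all earlier reads by these processors. By induction from the leaves, for every $t\le n$ the law of $f_t$ at a state of type $(l,b)$ tends to $F_{l,b}$ in total variation as $D\to\infty$. The errors are bounded, so their means converge. Taking $D$ large in terms of $n$ and $\varepsilon$ proves (b). □

*Proof of Theorems 4.1 and 4.2* Apply Theorem 3.1, take a union bound over the actions at $i$, and integrate the tail. For an absolute constant $C'$, this gives
$$
\mathcal E(\varepsilon,\infty)\le C'H\sqrt{\varepsilon(1+H\log(A\kappa))}+7\varepsilon H^2. \tag{21}
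$$
The choices $\kappa=K$ and $\kappa=1$ give the upper bounds in Theorem 4.2. Its lower bound follows from Lemmas 4.3(b) and 4.4(a), with $\sigma^2=H/24$ and $L=\lceil H\rceil$.

For Theorem 4.1 with $\ell$ large, the upper bound follows from Lemma 4.2 and $g\le\sqrt\ell+2\log\ell/\sqrt\ell$. The lower bound follows from Lemmas 4.3(b) and 4.4(a) on letting $L\to\infty$. For the remaining values of $\ell$, use (21) and enlarge $C$. □

## 5 Further Remarks

The lower bound requires no coordination among the processors. It is enough for each one to run slowly while its own estimate is unusually low. Since (18) bounds the bias at all large times in the model of Lemma 4.4(a), averaging $J_n$ over time does not remove it. There is no conflict with the centered diffusion limit in [1]. That limit concerns a fixed continuous mean computation time, whereas our thresholds respond to fluctuations of order $\sqrt\varepsilon$.

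Rule (3) needs only a local clock, and Theorem 3.1 gives it the same transient bound as rule (2). It uses the preceding computation time because the current one may depend on the current sample. Weighting a sample by its own duration could change the mean of the update.

The leading constant has been identified only as $AK\to\infty$ with $\beta$ fixed. For fixed $A$ and $K$, Theorem 4.2 gives the order of the error, and the exact constant remains open. Our proofs also use discounting and bounded costs, so they do not cover the undiscounted remapping problem discussed in [1].

## References

1. Yin, G., Xu, C.Z., Wang, L.Y.: Q-learning algorithms with random truncation bounds and applications to effective parallel computing. J. Optim. Theory Appl. **137**, 435–451 (2008)
2. Watkins, C.J.C.H., Dayan, P.: Q-learning. Mach. Learn. **8**, 279–292 (1992)
3. Tsitsiklis, J.N.: Asynchronous stochastic approximation and Q-learning. Mach. Learn. **16**, 185–202 (1994)
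4. Kushner, H.J., Yin, G.: Stochastic approximation algorithms for parallel and distributed processing. Stochastics **22**, 219–250 (1987)
5. Li, G., Cai, C., Chen, Y., Wei, Y., Chi, Y.: Is Q-learning minimax optimal? A tight sample complexity analysis. Oper. Res. **72**, 222–236 (2024)
6. Peng, Y.: Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880 (2026)
7. Peng, Y.: Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901 (2026)
8. Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., Yan, Y.: Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903 (2026)
9. Adibi, A., Dal Fabbro, N., Schenato, L., Kulkarni, S., Poor, H.V., Pappas, G.J., Hassani, H., Mitra, A.: Stochastic approximation with delayed updates: finite-time rates under Markovian sampling. arXiv:2402.11800 (2024)
10. Zhang, Y., Huo, D., Chen, Y., Xie, Q.: Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023 (2024)
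11. Zhang, Y., Xie, Q.: Constant stepsize Q-learning: distributional convergence, bias and extrapolation. arXiv:2401.13884 (2024)
12. Glynn, P.W., Heidelberger, P.: Bias properties of budget constrained simulations. Oper. Res. **38**, 801–814 (1990)
13. Murray, L.M., Singh, S., Lee, A.: Anytime Monte Carlo. arXiv:1612.03319 (2016)
14. Denrell, J., March, J.G.: Adaptation as information restriction: the hot stove effect. Organ. Sci. **12**, 523–538 (2001)
15. Mahran, A., Maranjyan, A., Richtárik, P.: Rescaled asynchronous SGD: optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434 (2026)
16. Robbins, H., Siegmund, D.: Boundary crossing probabilities for the Wiener process and sample sums. Ann. Math. Stat. **41**, 1410–1429 (1970)
17. Biggins, J.D.: Chernoff's theorem in the branching random walk. J. Appl. Probab. **14**, 630–636 (1977)
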